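# A Direct Proof of Convergence for Aggregate Fictitious Play in Anonymous Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregate fictitious play (agg-FP) lets the agents of an anonymous game learn from action counts alone. Kara and Başar showed that its model-free version converges to the $\epsilon$-Nash set of an anonymous polymatrix game with random payoffs, provided that this set is attractive for the $\delta$-greedy best-response dynamics. Their argument rests on the theory of asynchronous two-timescale stochastic approximation. We give a short proof from the Borel–Cantelli lemma, $L^2$ martingale convergence, and the Arzelà–Ascoli theorem. It needs no separation of timescales, and it also applies when the agents explore independently.

## I. Introduction

In fictitious play (FP), each agent best responds to the empirical frequencies of the others' actions [1]. If the rewards are unknown, they must be estimated during play, and the table to be estimated is exponentially large in the number of agents. For anonymous games, Kara and Başar [2] index both the table and the beliefs by action counts. Their main result [2, Theorem 1] transfers convergence from the best-response (BR) dynamics to the resulting algorithm, two-timescale agg-FP.

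The proof in [2] introduces a fast differential equation for the tables and a slow one for the aggregate beliefs. It compares the slow system with the BR dynamics, and it returns to discrete time through the asynchronous two-timescale theory of Perkins and Leslie [3]. That theory builds on the work of Benaïm, Hofbauer, and Sorin [4].

We know of no other published proof, although nearby work suggests a shorter one. Chapman et al. [5] estimate the unknown rewards of a repeated game by Q-learning with exploration. Leslie and Collins [6] analyze FP with vanishing errors, and Swenson et al. [7] extend this analysis to aggregated observations. A proof assembled from these ideas would avoid the two timescales. It would still leave the main step to the results of [4] on perturbed solutions, asymptotic pseudotrajectories, and internally chain transitive sets.

Our proof uses none of this theory. The contributions are the following:

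- We prove [2, Theorem 1] directly. One scalar lemma removes both the reward noise and the exploration noise. What remains is a curve driven by the greedy actions, and a monotonicity argument shows that its limits solve the BR dynamics.
- We drop every step-size assumption except the Robbins–Monro conditions. We also obtain two extensions anticipated in [2, Remark 9].
- Since [2] does not define "attractive," we treat both standard meanings, stable attraction and the existence of a Lyapunov function. Two examples, which the proof does not use, show that the statement is false under two looser readings.

Several ingredients are borrowed. Lemma 1 is classical (see, e.g., [8]), and identity (7) is [2, Lemma 3]; we prove both. Taking limits of time shifts and examining level crossings are standard in the ODE method [9], and time shifts were applied to FP in [10], [11]. The monotonicity argument is modeled on fluid limits of queues [12].

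**Preliminary Notation.** We write $\mathbb 1\{a\}$ for the unit vector indexed by $a$, $\|\cdot\|$ for the maximum norm, and $d(p,K)$ for the distance from $p$ to a set $K$. The superscript $-i$ refers to all agents other than $i$.

## II. Framework and Problem Description

### A. Anonymous Polymatrix Games with Random Payoffs

There are $N$ agents with a common set $\mathbb A$ of $n$ actions. Let $u$ be the uniform distribution on $\mathbb A$, and let $\mathbb S$ be the set of mixed strategy profiles. For $\delta\in(0,1)$, let $\mathbb S_\delta\subset\mathbb S$ consist of the profiles whose entries are all at least $\delta/n$.

At stage $k$ the joint action is $A_k$, and agent $i$ receives $r^i_{\Theta_k}(A_k)$. The exogenous variables $\Theta_k$ are i.i.d., and the rewards have finite variance. For each $\theta$, the function $r^i_\theta$ is *anonymous* (unchanged by permuting the others' actions) and *polymatrix* (a sum over $j\ne i$ of functions of $(a^i,a^j)$).

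Each of these properties defines a linear subspace, so the mean reward $r^i:=\mathbb E[r^i_{\Theta_0}]$ has both. Let $\sigma(a^{-i}):=\sum_{j\ne i}\mathbb 1\{a^j\}$ be the vector of action counts. Lists with equal counts are permutations of one another, so there are functions $\bar r^i$ and $r^{ij}$ with

$$r^i(a^i,a^{-i})=\bar r^i(a^i,\sigma(a^{-i}))=\sum_{j\ne i}r^{ij}(a^i,a^j).\tag{1}$$

Let $R^i$ be the extension of $r^i$ to mixed strategies. By (1), the map $\pi\mapsto R^i(a,\pi^{-i})=\sum_{j\ne i}\sum_{a'}r^{ij}(a,a')\pi^j(a')$ is linear. The compact set $\mathbb{NE}_\epsilon$ consists of the $\pi\in\mathbb S$ with $R^i(a,\pi^{-i})\le R^i(\pi^i,\pi^{-i})+\epsilon$ for all $i$ and $a$.

### B. Two-Timescale Agg-FP

Put $X^{-i}_k:=\sigma(A^{-i}_k)$. The algorithm [2, Algorithm 1] starts from an arbitrary $A_0$, with $\hat Q^i_0=0$, $\hat\mu^i_0=\mathbb 1\{X_0^{-i}\}$, and $\hat\gamma^i_0=\mathbb 1\{A^i_0\}$. The tables, aggregate beliefs, and empirical action frequencies obey

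$$\hat Q^i_{k+1}(a,x)=(1-c_k)\,\hat Q^i_k(a,x)+c_k\,r^i_{\Theta_k}(A_k),\tag{2}$$

$$\hat\mu^i_{k}=(1-\alpha_{k})\hat\mu^i_{k-1}+\alpha_{k}\mathbb 1\{X^{-i}_{k}\},\qquad \hat\gamma^i_{k}=(1-\alpha_{k})\hat\gamma^i_{k-1}+\alpha_{k}\mathbb 1\{A^{i}_{k}\}.\tag{3}$$

In (2), $c_k=\beta_m$ if $(A^i_k,X^{-i}_k)$ equals $(a,x)$ for the $m$-th time, and $c_k=0$ if it differs from $(a,x)$.

Agent $i$ then picks, by a fixed tie-breaking rule, a *greedy action* $B^i_{k+1}$ that maximizes

$$\hat Q^i_{k+1}(a,\hat\mu^i_k):=\sum_x\hat Q^i_{k+1}(a,x)\,\hat\mu^i_k(x).$$

With probability $\delta$ the agents explore, and $A_{k+1}$ is drawn uniformly from $\mathbb A^N$. Otherwise $A_{k+1}=B_{k+1}$. Of the conditions that [2] places on the step sizes $\alpha_k\in(0,1]$ and $\beta_k>0$, we keep only

$$\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad\sum_k(\alpha_k^2+\beta_k^2)<\infty.\tag{4}$$

### C. Best-Response Dynamics and Problem Statement

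A *solution* of the $\delta$-greedy BR dynamics is a Lipschitz curve $\pi:[0,\infty)\to\mathbb S$ such that, for every $i$ and almost every $t$,

$$\dot\pi^i_t=(1-\delta)\,b^i_t+\delta u-\pi^i_t,\tag{5}$$

where $b^i_t$ is a distribution supported on the maximizers of $R^i(\cdot,\pi_t^{-i})$. This is the usual upper hemicontinuous form of the dynamics, to which [3], [4], and [2, Remark 12] refer.

**Definition 1.** A compact set $K\subset\mathbb S$ is *attractive* if the solutions lying in $\mathbb S_\delta$ satisfy either of the following conditions.

**(a)** Every solution converges to $K$. Moreover, for each $\eta>0$ there are a neighborhood $U$ of $K$ and a time $T\ge0$ such that $\pi_0\in U$ implies $d(\pi_t,K)\le\eta$ for all $t\ge T$.

**(b)** There are a continuous $V:\mathbb S_\delta\to\mathbb R$ and a set $\Lambda\subset K\cap\mathbb S_\delta$ such that $V(\Lambda)$ has empty interior, and $V(\pi_t)<V(\pi_0)$ whenever $\pi_0\notin\Lambda$ and $t>0$.

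**Remark 1.** Condition (a) includes globally asymptotically stable sets ($T=0$). It also includes globally attracting sets ($U$ independent of $\eta$), which are the hypothesis of the convergence statement [3, Corollary 3.2]. Condition (b) is the Lyapunov criterion of [4, Proposition 3.27], and it covers the potential games discussed in [2]. Restricting attention to $\mathbb S_\delta$ only weakens the hypothesis. □

*Problem Statement:* Show that if $\mathbb{NE}_\epsilon$ is attractive, then $d(\hat\gamma_k,\mathbb{NE}_\epsilon)\to0$ almost surely.

## III. Averaging and Reward Estimation

**Lemma 1.** *Let $z_{k+1}=(1-c_k)z_k+c_k\xi_k$, where $c_k\ge0$ is $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable for some filtration $(\mathcal F_k)$. Suppose that, for a constant $C$, almost surely*

$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\xi_k^2\mid\mathcal F_k]\le C,\qquad \sum_kc_k=\infty,\qquad\sum_kc_k^2\le C.$$

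*Then $z_k\to0$ almost surely.*

*Proof.* The partial sums of $\sum_k c_k\xi_k$ form an $L^2$-bounded martingale, so $\rho_k:=\sum_{l\ge k}c_l\xi_l\to0$ almost surely. The sequence $w_k:=z_k+\rho_k$ satisfies $w_{k+1}=(1-c_k)w_k+c_k\rho_k$. Fix $\eta>0$. For all large $k$ we have $c_k\le1$ and $|\rho_k|\le\eta$, and hence

$$(|w_{k+1}|-\eta)^+\le(1-c_k)\,(|w_k|-\eta)^+.$$

Since $\sum_k c_k=\infty$, this gives $\limsup_k|w_k|\le\eta$. Thus $w_k\to0$ and $z_k\to0$. ∎

The first use of Lemma 1 shows that the agents eventually evaluate their actions as if they knew $r$ and $\hat\gamma_k$.

**Lemma 2.** *Almost surely, for every $i$ and $a$,*

$$\hat Q^i_{k+1}(a,\hat\mu^i_k)-R^i(a,\hat\gamma_k^{-i})\to0.\tag{6}$$

*Proof.* At each stage, independently, exploration selects a given joint action with probability $\delta n^{-N}$. By the Borel–Cantelli lemma, every pair $(a,x)$ occurs infinitely often, so the nonzero weights in (2) are exactly $\beta_1,\beta_2,\dots$. Apply Lemma 1 with

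$$z_k=\hat Q^i_k(a,x)-\bar r^i(a,x),\qquad \xi_k=r^i_{\Theta_k}(A_k)-r^i(A_k),$$

and with $\mathcal F_k$ generated by $A_0,\dots,A_k$ and $\Theta_0,\dots,\Theta_{k-1}$. This yields $\hat Q^i_k\to\bar r^i$. It remains to check that

$$\sum_x\bar r^i(a,x)\,\hat\mu^i_k(x)=R^i(a,\hat\gamma^{-i}_k).\tag{7}$$

This is a linear equation in the pair $(\hat\mu^i_k,\hat\gamma_k)$. By (1), each pair $\big(\mathbb 1\{X_l^{-i}\},(\mathbb 1\{A^j_l\})_j\big)$ satisfies it. By (3), $(\hat\mu^i_k,\hat\gamma_k)$ is a convex combination of such pairs. ∎

## IV. From Greedy Actions to Best-Response Dynamics

### A. Removing the Exploration Noise

Choose $k_0$ with $\alpha_k<1$ for all $k>k_0$. Define times by $t_{k_0}=0$ and $e^{-(t_{k+1}-t_k)}=1-\alpha_{k+1}$. By (4), $t_k\to\infty$ and $t_{k+1}-t_k\to0$. Starting from any $y_0\in\mathbb S_\delta$, feed the greedy actions into (5):

$$\dot y^i_t=(1-\delta)\,\mathbb 1\{B^i_{k+1}\}+\delta u-y^i_t,\qquad t_k\le t<t_{k+1}.\tag{8}$$

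The curve $y$ stays in $\mathbb S_\delta$ and is $1$-Lipschitz.

**Lemma 3.** *Almost surely, $\hat\gamma_k-y_{t_k}\to0$.*

*Proof.* Let $\mathcal F_k$ now be generated by $A_0,\dots,A_k$ and $\Theta_0,\dots,\Theta_k$. Then

$$q^i_k:=\mathbb E\big[\mathbb 1\{A^i_{k+1}\}\mid\mathcal F_k\big]=(1-\delta)\mathbb 1\{B^i_{k+1}\}+\delta u.$$

Solving (8) gives $y^i_{t_{k+1}}=(1-\alpha_{k+1})y^i_{t_k}+\alpha_{k+1}q^i_k$. Subtract this from the recursion for $\hat\gamma^i_{k+1}$, and apply Lemma 1 to each coordinate with $c_k=\alpha_{k+1}$ and $\xi_k=\mathbb 1\{A^i_{k+1}\}-q^i_k$. ∎

### B. Passing to the Limit

The rest of the proof is deterministic. Fix an outcome on which the conclusions of Lemmas 2 and 3 hold. Since $y$ is Lipschitz and $t_{k+1}-t_k\to0$, they give

$$\max_{t_k\le t\le t_{k+1}}\big|\hat Q^i_{k+1}(a,\hat\mu^i_k)-R^i(a,y_t^{-i})\big|\to0.\tag{9}$$

**Lemma 4.** *If $s_m\to\infty$, then a subsequence of the curves $t\mapsto y_{s_m+t}$ converges, uniformly on bounded intervals, to a solution lying in $\mathbb S_\delta$.*

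*Proof.* By the Arzelà–Ascoli theorem, a subsequence converges in this sense to a Lipschitz curve $\pi$ in $\mathbb S_\delta$. Fix $i$ and $a$, and put

$$f_m(t):=e^t\big(y^i_{s_m+t}(a)-\delta/n\big),\qquad f(t):=e^t\big(\pi^i_t(a)-\delta/n\big).$$

By (8), $f_m'(t)=(1-\delta)e^t$ while $a$ is the greedy action of agent $i$, and $f_m'(t)=0$ otherwise. Hence the limit $f$ is nondecreasing.

Suppose that $a$ is not a best response to $\pi^{-i}_\tau$, where $\tau>0$. Then another action beats it by a fixed positive margin throughout a compact interval $I$ around $\tau$. By uniform convergence and (9), for large $m$ the action $a$ is never greedy during $s_m+I$. So $f_m$ is constant on $I$, and therefore so is $f$.

At any $\tau>0$ where $\pi$ is differentiable, *define* $b^i_\tau$ by (5). Its entries sum to $1$, and $f'(\tau)=(1-\delta)e^\tau b^i_\tau(a)$. Thus its entries are nonnegative and vanish off the best responses. ∎

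## V. Convergence of Two-Timescale Agg-FP

**Theorem 1** (Kara and Başar [2]). *Let $(\hat\gamma_k)$ be generated by two-timescale agg-FP in an anonymous polymatrix game with random payoffs, with step sizes satisfying (4). If $\mathbb{NE}_\epsilon$ is attractive for the $\delta$-greedy BR dynamics of the mean game, then $d(\hat\gamma_k,\mathbb{NE}_\epsilon)\to0$ almost surely.*

*Proof.* Write $K=\mathbb{NE}_\epsilon$. By Lemma 3 and compactness, it suffices to show that $p\in K$ whenever $y_{\tau_m}\to p$ with $\tau_m\to\infty$.

*Case (a).* Fix $\eta>0$ and take $U$ and $T$ from Definition 1, shrinking $U$ so that it is closed. There is an $L$ such that $y$ visits $U$ during every interval $[s,s+L]$ with $s\ge L$. Otherwise $y$ would avoid $U$ on intervals $[s_m,s_m+m]$ with $s_m\ge m$, and Lemma 4 would give a solution that never enters the interior of $U$. Such a solution cannot converge to $K$.

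For large $m$, we can therefore choose $s_m\in[\tau_m-T-L,\,\tau_m-T]$ with $y_{s_m}\in U$. Along a subsequence, $\tau_m-s_m\to\tau\ge T$, and Lemma 4 gives a solution with $\pi_0\in U$ and $\pi_\tau=p$. Hence $d(p,K)\le\eta$. As $\eta$ is arbitrary, $p\in K$.

*Case (b).* We first show that $V(y_t)$ converges. If it does not, choose $c<c'$ strictly between its lower and upper limits, with $c\notin V(\Lambda)$. There are arbitrarily late intervals on which $V(y_t)$ goes from $c$ to $c'$ without falling below $c$. By uniform continuity, their lengths are at least some $h>0$. Lemma 4, applied to their left endpoints, gives a solution with $V(\pi_0)=c\le V(\pi_h)$. This is impossible, because $\pi_0\notin\Lambda$.

Now Lemma 4 with $s_m=\tau_m$ gives a solution that starts at $p$ and along which $V$ is constant. Hence $p\in\Lambda\subset K$. ∎

**Remark 2.** The proof never compares $\alpha_k$ with $\beta_k$. It uses exploration only through the formula for $q^i_k$ and the fact that every joint action occurs infinitely often. It therefore also applies when the agents decide independently whether to explore. They may even use individual rates $\delta^i\in(0,1)$, with (5) and $\mathbb S_\delta$ changed accordingly. □

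We next check that Definition 1 covers the applications in [2, Remark 12], using the familiar Lyapunov functions [10], [13], [14].

**Corollary 1.** *Suppose that the mean game is zero-sum or has an exact potential, and let $D:=\max_i(\max r^i-\min r^i)$. Then $\mathbb{NE}_\epsilon$ is attractive whenever $\epsilon\ge\delta D$.*

*Proof.* Consider the bilinear form $G(s,\pi):=\sum_iR^i(s^i,\pi^{-i})$. On $\mathbb S_\delta$, define $g(\pi):=\max_{s\in\mathbb S_\delta}G(s-\pi,\pi)\ge0$ and $\Lambda:=\{g=0\}$. At a point of $\Lambda$, every action with probability above $\delta/n$ is a best response, so $\Lambda\subset\mathbb{NE}_{\delta D}$. Along a solution, the maximum is attained at $s_t=\pi_t+\dot\pi_t$ for almost every $t$.

In the zero-sum case, $G(s,s)=0$ on $\mathbb S$. The function $\tau\mapsto g(\pi_\tau)-G(s_t,\pi_\tau)$ is then minimal at $\tau=t$. So, almost everywhere, $\frac{d}{dt}g(\pi_t)=G(s_t,s_t-\pi_t)=-g(\pi_t)$, and (b) holds with $V=g$.

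If $\Phi$ is the multilinear extension of a potential, then $\frac d{dt}\Phi(\pi_t)=G(\dot\pi_t,\pi_t)=g(\pi_t)$. Suppose that $\pi,\pi'\in\Lambda$ exceed $\delta/n$ in the same entries. By linearity, the corresponding actions are best responses along the whole segment from $\pi$ to $\pi'$. The derivative $G(\pi'-\pi,\cdot)$ of $\Phi$ along this segment therefore vanishes. Hence $\Phi(\Lambda)$ is finite, and (b) holds with $V=-\Phi$. ∎

## VI. Two Examples

This section shows why the hypothesis is read as in Section II-C. Both examples use $\alpha_k=1/(k+1)$, $\beta_0=1$, and $\beta_k=k^{-0.6}$ for $k\ge1$. These step sizes meet all the conditions of [2].

### A. The Dynamics Must Allow All Best Responses

Take two agents with actions $\{0,1\}$. Agent 1 receives a uniform sample from $[-1,1]$ whatever is played, and agent 2 receives $-a^2(1+a^1)$. Break ties in favor of $0$. If this rule were also imposed in (5), all solutions would converge uniformly to the profile with $\pi^1(1)=\pi^2(1)=\delta/2$. This profile lies in $\mathbb{NE}_\epsilon$ for $\epsilon=\frac\delta2(1+\frac\delta2)$.

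In the algorithm, the greedy action of agent 2 is always $0$, so $\hat\gamma^2_k(1)\to\delta/2$. Convergence to $\mathbb{NE}_\epsilon$ would then force $\limsup_k\hat\gamma^1_k(1)\le\delta/2<1/2$. But agent 1 almost surely never meets a tie, so changing its initial action exchanges the laws of the sequences $\hat\gamma^1_k(0)$ and $\hat\gamma^1_k(1)$. Almost sure convergence therefore fails for at least one initial action.

### B. Convergence of Every Solution Is Not Enough

Let $N=4$, $\mathbb A=\{0,1,2,3\}$, and $\delta=1/2$, with deterministic rewards. For an agent facing the counts $x$, put $m_j:=2x(j)-3/4$. Action $0$ pays every agent $0$. Agent $i\le3$ gets $h_i(m)$ from action $i$ and $-1$ from the two remaining actions, where

$$h_1(m)=m_2-200m_3,\qquad h_2(m)=m_1-\tfrac14,\qquad h_3(m)=m_2-\tfrac12.$$

Agent 4 gets $-M(1+m_3)<0$ from every nonzero action. The rewards are affine in the counts, so the game is anonymous and polymatrix. Set $\epsilon=\frac38\cdot\frac{11}{10}M$, with $M$ so large that $\epsilon$ exceeds the reward ranges of agents 1, 2, and 3.

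**Lemma 5.** *In this game every solution converges to $\mathbb{NE}_\epsilon$, but with positive probability $(\hat\gamma_k)$ does not.*

*Proof.* The best responses of agent $i\le3$ lie in $\{0,i\}$, and that of agent 4 is $0$. For a curve of the form (5) driven by these actions, define $\dot v_i=b^i_t(i)-v_i$ with $v_i(0)=0$, for $i\le 3$. Up to $O(e^{-t})$, agent $i$ expects $h_i(v)$ from action $i$, and agent 4 gains $\frac38M(1+v_3)$ by its best deviation. Hence the curve converges to $\mathbb{NE}_\epsilon$ exactly when $\limsup v_3\le1/10$.

Call agent $i$ *on* if $b^i_t(i)=1$ and *off* if $b^i_t(i)=0$. Call the curve *$\eta$-accurate* if agent $i$ is on whenever $h_i(v)>\eta$ and off whenever $h_i(v)<-\eta$.

*Step 1: Reset.* Let $\eta\le0.01$ and $v_3(\tau)\ge1/10$. On $[\tau,\tau+\ln15]$ we have $200v_3\ge4/3$, so agent 1 is off. From $\tau+\ln5$ to the end of this interval we have $v_1\le1/5$, so agent 2 is off. At time $\tau+\ln15$, therefore,

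$$v_1\le\tfrac15,\qquad v_2\le\tfrac13\le50v_3,\qquad h_1(v)\le-1.$$

After that, all three agents are off and $v$ decays in proportion to $e^{-t}$, for as long as $h_1(v)<-\eta$.

A solution is $Ce^{-t}$-accurate for a constant $C$. If it has $v_3(\tau)\ge1/10$ at a sufficiently late $\tau$, this decay never ends and $v\to0$. Thus every solution has $\limsup v_3\le1/10$.

*Step 2: Accuracy of the algorithm.* Let $k_0+1$ be a large multiple of $8$. Condition on a history up to stage $k_0$ in which every joint action occurs and each agent plays each of $1,2,3$ with frequency $1/8$. Such a history has positive probability. Since $\beta_1=1$, the tables are exact from then on, and by (7) the greedy actions are best responses to $\hat\gamma_k$.

Start (8) at $y_0=\hat\gamma_{k_0}$, so that the $O(e^{-t})$ terms vanish. The process $(k+1)(\hat\gamma_k-y_{t_k})$ is a martingale with bounded increments that starts at zero. For large $k_0$, Azuma's inequality and a union bound show that, with positive probability, $y$ is $0.01$-accurate at all times. We work on this event.

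Call a time *quiet* if $v_2\le0.01$ and $200v_3\le0.02$. Time $0$ is quiet, and so is the time at which the decay in Step 1 reaches $h_1(v)=-0.01$. It suffices to show that each quiet time is followed by a time with $v_3\ge1/3$. Each reset lasts at least $\ln 15$, so this will give $\limsup v_3\ge1/3$.

*Step 3: After a quiet time, $v_2$ reaches $0.49$.* Otherwise agent 3 stays off forever, and

$$(k+1)R^1(1,\hat\gamma_k^{-1})\ge W_k-C'$$

for a finite random $C'$. Here $W_k$ sums the values of $h_1(m)$ faced by agent 1 over stages $k_0+1,\dots,k$, with only exploratory plays counted. It is a nondegenerate random walk with bounded mean-zero steps.

By Donsker's theorem, the probability of the event $\{W_k\ge\sqrt j\text{ for all }j\le k\le4j\}$ has a positive limit as $j\to\infty$. By the Hewitt–Savage zero–one law, infinitely many of these events occur almost surely. For large $j$, such an event keeps agent 1 on for a time of at least $\ln3$. After the first $\ln(3/2)$ of this time we have $v_1\ge1/3$, so agent 2 is on. After a further $\ln2$ we have $v_2\ge1/2$, a contradiction.

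*Step 4: Then $v_3$ reaches $1/3$.* Let $\tau$ be the first time after the quiet time at which $v_2=0.49$. Until then agent 3 is off, so agent 1 is on whenever $v_2>0.03$. From the last time before $\tau$ at which $v_2=0.03$, we thus have $\frac d{dt}(v_2-v_1)\le-(v_2-v_1)$, which gives $v_1(\tau)\ge0.46$.

It follows that $v_1>0.26$, and agent 2 is on, throughout $[\tau,\tau+\ln1.65]$. On $[\tau+\ln1.1,\,\tau+\ln1.65]$ we then have $v_2>0.51$. So agent 3 is on for a time $\ln(3/2)$, and $v_3$ reaches $1/3$. ∎

**Remark 3.** The mechanism is a homoclinic loop: an exact solution eventually stops going around it, whereas noise restarts the excursion indefinitely. This obstruction is well known for general stochastic approximations [15]. Lemma 5 shows that it occurs in the present class of games. □

## VII. Conclusion

We have proved the convergence theorem of Kara and Başar with one averaging lemma, one linear identity, and one compactness argument. The tables converge because every entry is sampled infinitely often, and linearity removes the aggregate beliefs from the analysis. Neither a second timescale nor a differential equation for those beliefs is needed.
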